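# A Short Proof that Early-Stopped GD on Shallow ReLU Networks Learns Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzborskij and Szepesvári reduced the learning of Lipschitz functions by a GD-trained shallow ReLU network to a risk bound for kernel GD. We prove their reduction with three short lemmas. The network is compared with kernel GD directly, through an exact update formula. The Lipschitz function is approximated by using the tail of the kernel's Taylor series as a mollifier. A trace inequality carries errors from the sample to the population. The resulting bound is sharper, and for early stopping it does not involve the smallest eigenvalue of the kernel matrix. It also accounts for a parity obstruction that the original argument overlooks.

## 1 Introduction

Let $x_1,\dots,x_n$ be drawn independently from a distribution $P$ on $\mathbb S^{d-1}$, $d\ge3$, and let
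$$y_i=f^\star(x_i)+\zeta_i .$$
Given the inputs, the noise variables $\zeta_i$ are independent and centered, with variance $\sigma^2$. The function $f^\star$ is $\Lambda$-Lipschitz. We normalize the constants so that $|f^\star|\le\Lambda$ and $|y_i|\le B$ with $B\ge1$. The predictor is the network
$$f_\theta(x)=\sum_{k=1}^m u_k(w_k^\top x)_+,\qquad \theta=(w_1,\dots,w_m),$$
of even width $m$, trained by gradient descent (GD).

> **Algorithm 1.** For $k\le m/2$, draw $w_{0,k}\sim\mathcal N(0,I_d)$ independently, and put $w_{0,k+m/2}=w_{0,k}$ and $u_{k+m/2}=-u_k=m^{-1/2}$. With step size $\eta\in(0,\frac12]$ and residuals $r_{t,i}=f_{\theta_t}(x_i)-y_i$, iterate
> $$w_{t+1,k}=w_{t,k}-\frac{2\eta u_k}{n}\sum_{i=1}^n r_{t,i}\,\mathbb I\{w_{t,k}^\top x_i>0\}\,x_i .$$

Write $f_t=f_{\theta_t}$, so that $f_0=0$. We want to bound the excess risk $\|f_T-f^\star\|_2^2$, where the norm is that of $L^2(P)$.

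**Prior work.** A wide network trained in this way stays close to GD in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the neural tangent kernel (Jacot et al., 2018; Du et al., 2019). Kuzborskij and Szepesvári (2022), henceforth KS, built a reduction on this fact. Suppose a stopping rule gives kernel GD excess risk $(1+\|h\|_{\mathcal H}^2)\,\epsilon$ on every target $h\in\mathcal H$. Their Theorem 1 bounds the risk of the network on $f^\star$ by a multiple of $\Lambda^2\epsilon^{2/d}$, plus $\epsilon$ and remainder terms.

Their proof begins with a convergence theorem for the network. Four coupling lemmas then pass through a random feature model, comparing predictions and parameters separately. The proof also imports an approximation theorem based on spherical harmonics (Bach, 2017) and a localized Rademacher bound (Srebro et al., 2010).

### 1.1 Our contribution

We prove the reduction without the random feature model, the parameter couplings, the separate convergence theorem, or either imported result. The only outside tools in the proof of Theorem 1 are McDiarmid's inequality, the Golden–Thompson inequality, and the inclusion theorem for RKHSs.

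The theorem has a parameter $\tau$, which may bound either the training time $2\eta T$ or $n/\lambda_{\min}(K)$, where $K$ is the kernel matrix. The second choice gives the inequality of KS, with their width, step size and confidence (Corollary 1). The first removes their eigenvalue assumption and gives the rate $n^{-2/(d+1)}$ (Corollary 2).

### 1.2 Related work

We know of no other proof of the reduction, but several of our ingredients have earlier sources.

- The error decomposition is that of KS. The induction that keeps neurons near their initial values comes from Du et al. (2019).
- The variation-of-constants formula in Lemma 1 is a discrete relative of the "damped deviations" of Bowman and Montúfar (2022).
- Yang and Li (2024) and Zhou et al. (2026) already avoid eigenvalue assumptions, for targets in the RKHS or under a source condition. The latter also treat deep networks, passing through a linearized network and a finite-width kernel.
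- Lemma 2 is of a standard type. Its proof combines the method of Ahlswede and Winter (2002) with the dimension-free device of Hsu et al. (2012).
- Up to a logarithm, Lemma 3 is the rate of Bach (2017, Proposition 3) and Bietti and Mairal (2019, Corollary 7). Our proof uses Landau-type kernels and Bernstein's dyadic telescoping. We have not seen the tail of the kernel used in this way before.

### 1.3 Additional discussion and limitations

**Parity.** The network has no biases, so $f_\theta(x)-f_\theta(-x)=\sum_ku_kw_k^\top x$ is linear. This restriction is known (Basri et al., 2019). For uniform $P$, the product of the first three coordinates is orthogonal to every network, so no stopping rule learns it. KS apply on the whole sphere a result of Bach that concerns networks with biases, and their convergence rate fails for this target.

We therefore define $\mathcal F_\Lambda$ as the class of functions $g(x)+v^\top x$, where $g$ is even and $\Lambda$-Lipschitz, $|g|\le\Lambda$ and $\|v\|\le\Lambda$. Put
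$$\omega=\min_{f\in\mathcal F_\Lambda}\ \sup_{x\in\operatorname{supp}P}|f^\star(x)-f(x)| .$$
If the odd part of $f^\star$ is linear, then $\omega=0$. If $P$ is supported where one coordinate is at least $b>0$, which models a bias, then Lipschitz extension gives $\omega=0$ for every $f^\star$ once $\Lambda$ is replaced by $\Lambda/b$.

**Scope.** Theorem 1 holds for every $f^\star$. We recover the printed inequality of KS whenever $\omega=0$. We also recover it for arbitrary $f^\star$, provided $n\ge10$ and their eigenvalue assumption holds with probability at least $1/2$. We do not claim it in the remaining case, where it can fail on the event that the eigenvalue bound holds (Appendix A).

The two normalizations above are implicit in KS. Their approximation lemma assumes $|f^\star|\le\Lambda$, and their drift bound has $B^2$ where the calculation gives $B$.

### 1.4 Organization

Sections 2 and 3 fix notation and outline the argument. Sections 4 and 5 state the results, and Section 6 proves them. Appendix A is needed only to recover the printed inequality when $\omega>0$.

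## 2 Definitions and notation

Let $P_n$ be the empirical distribution of the inputs, and let $\|v\|_n^2=\frac1n\sum_iv_i^2$. Where a vector is expected, a function stands for its values at the inputs. Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

With $w\sim\mathcal N(0,I_d)$ and $s=x^\top z$, the kernel is
$$\kappa(x,z)=s\,\mathbb P(w^\top x>0,\ w^\top z>0)=\frac s4+\frac{s\arcsin s}{2\pi}.$$
Thus $\kappa(x,x)=\frac12$ and $\kappa(x,x)-\kappa(x,z)\le\|x-z\|$. Its RKHS is $\mathcal H$, and $K=(\kappa(x_i,x_j))_{i,j}$ satisfies $0\preceq K\preceq\frac n2I$.

*Kernel GD* on labels $v\in\mathbb R^n$ is the sequence
$$G_0v=0,\qquad G_{t+1}v=UG_tv+Jv,$$
where
$$Jv=\frac{2\eta}n\sum_iv_i\,\kappa(\cdot,x_i),\qquad Uf=f-Jf .$$
Given $\tau\ge1$, we call a time $T$ *admissible* if
$$\min\{2\eta T,\ n/\lambda_{\min}(K)\}\le\tau .$$

## 3 Sketch of the analysis

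Since $G_T$ is linear, every $h\in\mathcal H$ gives the decomposition
$$f_T-f^\star=(f_T-G_Ty)+G_T(f^\star-h)+\big(G_T(h+\zeta)-h\big)+(h-f^\star).\tag{1}$$

For the first term, one step of the network is exactly one step of kernel GD with a slightly perturbed kernel, and the perturbations can be summed (Lemma 1). The second term is no larger than $f^\star-h$ on the sample, and Lemma 2 carries this bound to $L^2(P)$. The third term is the risk of kernel GD on a target in $\mathcal H$. For the fourth, Lemma 3 provides $h$ with error of order $\Lambda\delta$ and squared norm of order $\Lambda^2\delta^{2-d}$. The choice $\delta=\epsilon^{1/d}$ balances these terms.

## 4 Main results

The following is Assumption 3 of KS.

**Assumption 1.** There are a time $\widehat T$, possibly data dependent, and $\epsilon=\epsilon(n,\widehat T)>0$ such that, for each $h\in\mathcal H$, almost surely
$$\|G_{\widehat T}(h+\zeta)-h\|_2^2\le(1+\|h\|_{\mathcal H}^2)\,\epsilon .$$

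### 4.1 Random design

**Theorem 1.** *Let $\nu,\tau\ge1$ and $\sqrt m\ge4\tau(B\tau+\sqrt\nu)$. Put*
$$W=\frac{64B^2\tau^3(B\tau+\sqrt\nu)^2}{m},\qquad\Gamma=3+\frac{2\nu\tau}n .$$
*With probability at least $1-(n+2)e^{-\nu}$, for all admissible $T$ and all $h\in\mathcal H$,*
$$\tfrac14\|f_T-f^\star\|_2^2\le W+\Gamma\sup_{\operatorname{supp}P}|f^\star-h|^2+\|G_T(h+\zeta)-h\|_2^2 .\tag{2}$$
*Under Assumption 1, with the same probability, whenever $\widehat T$ is admissible,*
$$\tfrac14\|f_{\widehat T}-f^\star\|_2^2\le W+\Gamma\big(C_d\Lambda^2\epsilon^{2/d}+2\omega^2\big)+\epsilon .\tag{3}$$

If $\epsilon$ is deterministic, the proof of (3) uses Assumption 1 for a single $h$. It then suffices that the assumption hold with probability $1-\delta'$, at the cost of adding $\delta'$ to the failure probability.

**Corollary 1 (Theorem 1 of KS).** *Let Assumption 1 hold, let $\nu\ge1$, and suppose that $\mathbb P(\lambda_{\min}(K)\ge\lambda_0)\ge1-\delta_0$ for some $\lambda_0>0$. With $N=n/\lambda_0$, let*
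$$m\ge\big(8(4B^2N+\sqrt\nu)+2+n\big)^4N^2 .$$
*Suppose either (a) $\omega=0$, or (b) $n\ge10$ and $\delta_0\le\frac12$. Then, with probability at least $1-(n+2)e^{-\nu}-\delta_0$,*
$$\tfrac14\|f_{\widehat T}-f^\star\|_2^2\le\frac{64(4B^2N+\sqrt\nu)^2(256N+9)^2}{\sqrt m}+\frac{2\nu}{\lambda_0^2}\Big(1+C_d\ln_+^2\frac2\epsilon\Big)\Lambda^2\epsilon^{2/d}+\epsilon .$$

In place of $2\nu/\lambda_0^2$, KS have $2+\tilde c/\lambda_0^2$ with $\tilde c\ge2\nu$. Their bound contains two further positive terms, and their failure probability is $(2n+3)e^{-\nu}+\delta_0$. Their Assumption 4 is not needed here.

### 4.2 Fixed design

Lemmas 1 and 3 hold for arbitrary fixed inputs. Hence Theorem 1 also holds in fixed design, with $P=P_n$, $\Gamma=2$ and failure probability $2e^{-\nu}$. Lemma 2 is then unnecessary.

## 5 Implications for a concrete stopping rule

**Corollary 2.** *Suppose $\omega=0$. Take $\eta=\frac12$, $T=\lceil n^{d/(d+1)}\rceil$ and $m\ge n^5$. Then, for every $P$,*
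$$\|f_T-f^\star\|_2^2=\mathcal O_{\mathbb P}\big((1+\Lambda^2+\sigma^2)\,n^{-2/(d+1)}\big).$$

This is the usual Lipschitz rate on a domain of dimension $d-1$. It implies the rate $n^{-2/(d+2)}$ announced by KS.

## 6 Proofs

### 6.1 Some facts about kernel GD

**Proposition 1.** *For admissible $T$ and $v\in\mathbb R^n$,*
$$\|G_Tv\|_n\le\|v\|_n,\qquad\|G_Tv\|_\infty\le\|G_Tv\|_{\mathcal H}\le\sqrt\tau\,\|v\|_n .$$
*Moreover, $U^t\xi=\xi-G_t\xi$ for every function $\xi$ and every $t\ge0$.*

*Proof.* We have $G_Tv=\sum_i(Av)_i\,\kappa(\cdot,x_i)$ with $A=\frac{2\eta}n\sum_{t<T}(I-\frac{2\eta}nK)^t$. The matrix $KA=I-(I-\frac{2\eta}nK)^T$ lies between $0$ and $I$, which gives the first bound. Admissibility gives $0\preceq A\preceq\frac\tau nI$, so $\|G_Tv\|_{\mathcal H}^2=v^\top AKAv\le\tau\|v\|_n^2$. The bound on the supremum norm follows from $\kappa(x,x)\le1$. Finally, $G_t\xi=\sum_{j<t}U^j(I-U)\xi=\xi-U^t\xi$. ∎

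### 6.2 Coupling

**Lemma 1.** *Fix the sample, and let $m$ be as in Theorem 1. With probability at least $1-2e^{-\nu}$ over $\theta_0$, every admissible $T$ satisfies $\|f_T-G_Ty\|_2^2\le W$.*

*Proof.* **An exact update.** Let $a_{t,k}(x)$ be the average of $\mathbb I\{w^\top x>0\}$ as $w$ runs over the segment from $w_{t,k}$ to $w_{t+1,k}$. Then
$$(w_{t+1,k}^\top x)_+-(w_{t,k}^\top x)_+=a_{t,k}(x)\,(w_{t+1,k}-w_{t,k})^\top x .$$
Substituting the GD step and summing over $k$ gives
$$f_{t+1}=f_t-\frac{2\eta}n\sum_ir_{t,i}\,\kappa_t(\cdot,x_i),\qquad\kappa_t(x,z)=\frac{x^\top z}m\sum_ka_{t,k}(x)\,\mathbb I\{w_{t,k}^\top z>0\}.$$
Equivalently,
$$f_{t+1}=Uf_t+Jy+\xi_t,\qquad\xi_t=\frac{2\eta}n\sum_ir_{t,i}\,(\kappa-\kappa_t)(\cdot,x_i).\tag{4}$$

**The perturbation is small.** Put $\rho=2B\tau/\sqrt m$ and
$$p_\pm(x,z)=\frac1m\sum_k\mathbb I\{\min(w_{0,k}^\top x,\ w_{0,k}^\top z)>\pm\rho\},\qquad D=\max_\pm|p_\pm-\mathbb Ep_\pm| .$$
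Call step $t$ *good* if both $w_{t,k}$ and $w_{t+1,k}$ are within $\rho$ of $w_{0,k}$ for every $k$. At a good step, the average over $k$ in $\kappa_t$ lies between $p_+$ and $p_-$. The standard normal density is below $\frac12$, so $\mathbb Ep_\pm$ are within $\rho$ of $\mathbb P(w^\top x>0,\ w^\top z>0)$. Hence $|\kappa_t-\kappa|\le\rho+D$ at every good step.

Each of $p_\pm$ is an average of $m/2$ independent indicators, so $\mathbb ED^2\le1/m$ pointwise. For $\mu\in\{P,P_n\}$, the norm $\|D\|_{L^2(\mu\otimes P_n)}$ therefore has mean at most $1/\sqrt m$. It changes by at most $2/m$ when one of the $m/2$ Gaussian vectors is replaced. By McDiarmid's inequality, it exceeds $(1+\sqrt\nu)/\sqrt m$ with probability at most $e^{-\nu}$.

Exclude these two events. By the Cauchy–Schwarz inequality, every good step then satisfies
$$\max\{\|\xi_t\|_2,\|\xi_t\|_n\}\le2\eta\Delta\|r_t\|_n,\qquad\Delta=\frac{2(B\tau+\sqrt\nu)}{\sqrt m}\le\frac1{2\tau}.\tag{5}$$

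**Every step before $T$ is good.** Let $\gamma=1-2\eta\lambda_{\min}(K)/n+\eta/\tau$, which is positive. If $n/\lambda_{\min}(K)\le\tau$, then $\gamma\le1-\eta/\tau$. If $2\eta T\le\tau$, then $\gamma^t\le e^{1/2}<2$ for $t\le T$. In both cases
$$2\eta\sum_{t<T}\gamma^t\le2\tau .\tag{6}$$

We show by induction that $\|r_t\|_n\le B\gamma^t$ for $t\le T$. This holds at $t=0$. Suppose it holds up to some $t<T$. Step $j$ moves each neuron by at most $2\eta\|r_j\|_n/\sqrt m$. By (6), steps $0,\dots,t$ together move it by at most $\rho$, so step $t$ is good. On the sample, (4) reads $r_{t+1}=(I-\frac{2\eta}nK)r_t+\xi_t$. Now (5) gives $\|r_{t+1}\|_n\le\gamma\|r_t\|_n$, completing the induction.

**Summing the perturbations.** By (4) and Proposition 1,
$$f_T-G_Ty=\sum_{t<T}U^{T-1-t}\xi_t=\sum_{t<T}(\xi_t-G_{T-1-t}\,\xi_t).$$
All times before $T$ are admissible. Proposition 1, (5) and (6) therefore yield
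$$\|f_T-G_Ty\|_2\le(1+\sqrt\tau)\,\Delta\cdot2B\tau\le4B\tau^{3/2}\Delta=\sqrt W.\qquad∎$$

### 6.3 From the sample to the population

**Lemma 2.** *For $\nu\ge1$, with probability at least $1-ne^{-\nu}$, all $f\in\mathcal H$ satisfy*
$$\|f\|_2^2\le2\|f\|_n^2+\frac{2\nu}n\|f\|_{\mathcal H}^2 .$$

*Proof.* Since $\mathcal H$ is separable, it suffices to prove this on each member of an increasing sequence of finite-dimensional subspaces with dense union. Fix one subspace, and let $\phi(x)$ list the values at $x$ of an orthonormal basis. Then $\|\phi(x)\|^2\le\kappa(x,x)=\frac12$. Put
$$X_i=\phi(x_i)\phi(x_i)^\top,\qquad\Sigma=\mathbb EX_i,\qquad Z_i=\tfrac12\Sigma-X_i,\qquad Y=\sum_iZ_i .$$
The claimed inequality says that $\lambda_{\max}(Y)\le\nu$.

We have $\|Z_i\|_{\rm op}\le1$, $\mathbb EZ_i=-\frac12\Sigma$ and $\mathbb EZ_i^2\preceq\mathbb EX_i^2\preceq\frac12\Sigma$. Since $e^z\le1+z+z^2$ on $[-1,1]$, it follows that $\mathbb Ee^{Z_i}\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric matrices. Applying it to one summand at a time gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. For the nonnegative function $\psi(z)=e^z-1-z$, we obtain
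$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y=\tfrac n2\operatorname{tr}\Sigma\le\tfrac n4 .$$
Finally, $\psi(z)\ge e^z/4$ for $z\ge1$, so Markov's inequality gives $\mathbb P(\lambda_{\max}(Y)>\nu)\le ne^{-\nu}$. ∎

### 6.4 Approximation of Lipschitz functions

We use the inclusion theorem of Aronszajn (1950): if $q$ and $\kappa-q$ are positive semidefinite kernels, then the RKHS of $q$ lies in $\mathcal H$, and the inclusion does not increase norms.

**Lemma 3.** *For each $f\in\mathcal F_\Lambda$ and each integer $k\ge0$, there is $h_k\in\mathcal H$ with*
$$\|f-h_k\|_\infty\le\sqrt d\,\Lambda\,2^{-k},\qquad\|h_k\|_{\mathcal H}\le C_d\Lambda\,2^{k(d/2-1)} .$$

*Proof.* With $s=x^\top z$, the series of the arcsine gives
$$\kappa(x,z)=\frac s4+\sum_{j\ge1}b_js^{2j},\qquad b_j=\frac{\binom{2j-2}{j-1}}{2\pi\,4^{j-1}(2j-1)}\ge c\,j^{-3/2},$$
for an absolute constant $c>0$. Every term is a positive semidefinite kernel. In particular, $x\mapsto v^\top x$ has norm at most $2\|v\|$ in $\mathcal H$. It remains to approximate the even part $g$ of $f$.

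Let $dz$ be the uniform probability measure on the sphere. Its moments are
$$M_j=\int s^{2j}\,dz=\prod_{i=0}^{j-1}\frac{2i+1}{2i+d}\ge c_d\,j^{-(d-1)/2}.$$
Define the tail of the series, its mass, and the associated averaging operator:
$$q_k(x,z)=\sum_{j\ge4^k}b_js^{2j},\qquad V_k=\int q_k\,dz\ge c_d\,2^{-kd},\qquad Q_ku(x)=\frac1{V_k}\int q_k(x,z)\,u(z)\,dz .$$

Since $g$ is even, $|g(x)-g(z)|^2\le2\Lambda^2(1-|s|)\le2\Lambda^2(1-s^2)$. For $j\ge4^k$,
$$\int(1-s^2)s^{2j}\,dz=\frac{d-1}{2j+d}M_j\le\frac d{2\cdot4^k}M_j .$$
Jensen's inequality now gives
$$\|g-Q_kg\|_\infty\le\sqrt d\,\Lambda\,2^{-k}.\tag{7}$$

Both $q_k$ and $\kappa-q_k$ are positive semidefinite, and $q_k\ge0$ pointwise. By the inclusion theorem, every continuous $u$ satisfies
$$\|Q_ku\|_{\mathcal H}^2\le\frac1{V_k^2}\iint q_k(x,z)\,u(x)u(z)\,dx\,dz\le\frac{\|u\|_\infty^2}{V_k}\le C_d\,2^{kd}\|u\|_\infty^2 .\tag{8}$$

The operators $Q_k$ commute. Indeed, the kernel of $Q_kQ_l$ is invariant under orthogonal maps, hence symmetric, because a reflection exchanges any two points of the sphere. Therefore
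$$Q_{k+1}g-Q_kg=Q_{k+1}(g-Q_kg)-Q_k(g-Q_{k+1}g).$$
By (7) and (8), this difference has norm at most $C_d\Lambda2^{k(d/2-1)}$ in $\mathcal H$. Also $\|Q_0g\|_{\mathcal H}\le C_d\Lambda$. Since $d>2$, summing the geometric series shows that $h_k(x)=Q_kg(x)+v^\top x$ has the required norm. ∎

### 6.5 Proof of Theorem 1

Work on the events of Lemmas 1 and 2, and put $a=\sup_{\operatorname{supp}P}|f^\star-h|$. Lemma 2 and Proposition 1 give
$$\|G_T(f^\star-h)\|_2^2\le(2+2\nu\tau/n)\,a^2 .$$
The squared norm of a sum of four terms is at most four times the sum of their squared norms. Applied to (1), this proves (2).

For (3), if $\epsilon\ge1$, take $h=0$, for which $a\le\Lambda\le\Lambda\epsilon^{1/d}$. Otherwise choose $k$ with $2^{-k}\le\epsilon^{1/d}<2^{1-k}$. Take $h=h_k$ from Lemma 3, applied to a function that attains $\omega$. Then
$$a\le\omega+\sqrt d\,\Lambda\epsilon^{1/d},\qquad\|h\|_{\mathcal H}^2\,\epsilon\le C_d\Lambda^2\epsilon^{2/d}.$$
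Almost surely, Assumption 1 holds for all of these countably many functions at once. Substituting into (2) proves (3). ∎

### 6.6 Proofs of the corollaries

*Proof of Corollary 1.* We may assume $\delta_0<1$, so that $\lambda_0\le\frac12$. Take $\tau=N$. On the event $\lambda_{\min}(K)\ge\lambda_0$, every time is admissible. The width condition implies $\sqrt m\ge4N(BN+\sqrt\nu)$. Hence
$$W\le\frac{16B^2N^2(BN+\sqrt\nu)}{\sqrt m},$$
which is at most the first term of the claim. Also $\Gamma\le4\nu/\lambda_0\le2\nu/\lambda_0^2$.

If $\epsilon\ge1$, use (2) with $h=0$. If $\epsilon<1$, then $\ln(2/\epsilon)\ge\ln2$, so constants depending on $d$ can be absorbed. Case (a) now follows from (3). In case (b), use (2) with $h=0$ together with Proposition 2 of Appendix A, which gives $\Gamma\Lambda^2\le C_d\,\nu\lambda_0^{-2}\Lambda^2\epsilon^{2/d}$. ∎

*Proof of Corollary 2.* Use (2) with $\tau=T$ and $\nu=2\ln n$. For large $n$, the width condition holds, $\nu\le n/T$, $\Gamma\le5$ and $W=\mathcal O(n^{-5/(d+1)})$. On the event of Lemma 2,
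$$\|f\|_2^2\le2\|f\|_n^2+2\|f\|_{\mathcal H}^2/T\qquad(f\in\mathcal H).\tag{9}$$

*Bias.* On $\mathcal H$ we have $0\preceq J\preceq I$, $\|f\|_n^2=\langle f,Jf\rangle_{\mathcal H}$ and $h-G_Th=(I-J)^Th$. Since $u(1-u)^{2T}\le1/T$ on $[0,1]$, (9) gives $\|h-G_Th\|_2^2\le4\|h\|_{\mathcal H}^2/T$. Take $h$ from Lemma 3 with $2^k\asymp T^{1/d}$. Then this term and $a^2$ are both at most $C_d\Lambda^2T^{-2/d}$.

*Variance.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K/n$. The proof of Proposition 1 shows that, given the inputs, both $\|G_T\zeta\|_n^2$ and $\|G_T\zeta\|_{\mathcal H}^2/T$ have mean at most
$$\frac{\sigma^2}n\operatorname{tr}(KA)\le\frac{\sigma^2}n\sum_i\min\{1,T\lambda_i\}.$$
Take a $T^{-1/d}$-net of the sphere with $M\le C_dT^{1-1/d}$ points. Each $\kappa(\cdot,x_i)$ lies within squared distance $2T^{-1/d}$ of the span of the kernel sections at the net points. Hence $\sum_{i>M}\lambda_i\le2T^{-1/d}$, and the mean is at most $C_d\sigma^2T^{1-1/d}/n$.

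Both $T^{-2/d}$ and $T^{1-1/d}/n$ are of order $n^{-2/(d+1)}$. Markov's inequality and (9) finish the proof. ∎

## Appendix A. The printed inequality for arbitrary targets

The printed inequality can hold for targets that no network learns because its right-hand side does not tend to zero. The next proposition shows this. It is also the reason to prefer Theorem 1 with $\tau\le n/\nu$, where $\Gamma\le5$.

**Proposition 2.** *Let Assumption 1 hold, let $n\ge10$, and suppose $\mathbb P(\lambda_{\min}(K)\ge\lambda_0)\ge\frac12$. Then $\lambda_0\le C_d\,\epsilon^{2/d}$ almost surely.*

*Proof.* By separability and continuity, Assumption 1 almost surely holds for all $h$ at once. Fix such an outcome. If $h$ vanishes at the inputs, applying the assumption to large multiples of $h$ gives
$$\|h\|_2^2\le\epsilon\|h\|_{\mathcal H}^2 .\tag{10}$$

**Most of the mass is near the sample.** On spherical harmonics of even degree $\ell$, the eigenvalue of $\kappa$ is at least $c_d(1+\ell)^{-d}$ (compare Bietti and Mairal, 2019, Proposition 5). To see this, note that such a harmonic has Lipschitz constant at most $\pi\ell/2$ times its supremum, by Bernstein's inequality on great circles. By (7), its eigenvalue under $Q_k$ is at least $\frac12$ once $2^k\ge\pi\sqrt d\,\ell$. Its eigenvalue under $\kappa$ is then at least $V_k/2$.

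Let $E_r$ be the $r$-neighborhood of $\{\pm x_1,\dots,\pm x_n\}$. For $r\le1$, let $\varphi$ be the indicator of $E_r$ averaged against a smooth zonal bump of radius $r$. This function is even and equals $1$ at the inputs. It is supported in $E_{2r}$, which has uniform measure at most $C_dnr^{d-1}$, and its derivatives of order $j\le2d$ are at most $C_dr^{-j}$.

Let $\mathcal L$ be the identity minus the spherical Laplacian. The eigenvalue bound and Hölder's inequality give, with norms in $L^2(dz)$,
$$\|\varphi\|_{\mathcal H}^2\le C_d\langle\varphi,\mathcal L^{d/2}\varphi\rangle\le C_d\|\varphi\|^{3/2}\|\mathcal L^d\varphi\|^{1/2}\le C_d\,n/r .$$
Applying (10) to $1-\varphi$ yields $1-P(E_{2r})\le C_dn\epsilon/r$. For $r>1$, the set $E_{2r}$ is the whole sphere. Thus some union $E$ of $2n$ caps of radius $C_dn\epsilon$ has $P(E)\ge0.99$.

**A birthday argument.** We can partition $E$ into at most $n^2/5$ cells in two ways: by cutting each cap into $\lfloor n/10\rfloor$ pieces, or by cutting the whole sphere. The better partition has cells of diameter at most
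$$\delta=C_d\min\big\{\epsilon\,n^{\frac{d-2}{d-1}},\ n^{-\frac2{d-1}}\big\}\le C_d\,\epsilon^{2/d}.$$
The last step takes the geometric mean with weights $2/d$ and $1-2/d$.

Draw a fresh sample of size $n$. By Markov's inequality, with probability at least $0.9$, some number $j\ge0.9n$ of its points fall in $E$. Collisions are least likely when the cells are equiprobable. Hence these points occupy distinct cells with conditional probability at most $\exp(-5j(j-1)/(2n^2))\le e^{-1.8}$.

With probability greater than $\frac12$, two points $x,z$ of the fresh sample therefore share a cell. Its kernel matrix then satisfies $\lambda_{\min}\le\kappa(x,x)-\kappa(x,z)\le\delta$. This event must intersect the event $\lambda_{\min}\ge\lambda_0$, so $\lambda_0\le\delta$. ∎

**The excluded case.** Let $P$ be uniform on a regular hexagon in a great circle, let $n=5$, and take noiseless labels. Let $f^\star$ alternate between $L$ and $-L$ around the hexagon. It is orthogonal to every network, so the excess risk is at least $L^2$.

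With probability $5/54$ the inputs are distinct. Then $K$ is invertible, and each $h\in\mathcal H$ is determined on the hexagon by its values at the inputs. Training long on this event makes $\epsilon$ arbitrarily small there. Choosing $L$ large, and then $\widehat T$ and $m$ large, violates the printed inequality on the event. So no argument that works on the event $\lambda_{\min}(K)\ge\lambda_0$, as both that of KS and ours do, can drop (a) and (b) together.
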